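# On the Pointwise Posterior Consistency of MacEachern's Dependent Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a dependent Dirichlet process mixture learns the conditional density at each value of the predictor. We consider one uniformly distributed predictor, a normal kernel with known variance, atoms in a compact interval, and Gaussian copulas with rough correlation functions, including the exponential and the spherical. The three standard versions of the process have the same support, but the answer differs among them. If the weights depend on the predictor, the posterior is consistent uniformly in the predictor, at a polynomial rate, for every Hölder continuous family of mixing distributions. If only the atoms depend on the predictor, the posterior is consistent on average but can be inconsistent at a fixed predictor value. This happens for a set of Hölder continuous truths that is dense among the continuous ones. Uniform consistency also fails at explicit finite mixtures with constant weights whose atoms are nearly as regular as draws from the prior.

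**Keywords:** Density regression, Bayesian nonparametrics, Copulas, Product topology, Posterior inconsistency, Stick–breaking processes

## 1 Introduction

This paper concerns the large-sample behavior of priors for families of predictor–dependent distributions $\{G_x:x\in\mathscr X\}$. The dependent Dirichlet process (DDP) of MacEachern (1999, 2000) lets the weights and atoms in Sethuraman's (1994) representation vary with $x$. It has two common simplifications. In the single–weights version (wDDP) only the atoms vary, and in the single–atoms version ($\theta$DDP) only the weights do. The wDDP is especially popular, because it can be fitted as an ordinary Dirichlet process mixture (De Iorio et al. 2004; Gelfand et al. 2005).

Barrientos et al. (2012) parameterized these processes by copulas and proved that all three have full support in the product topology when the copulas have positive densities. They left two problems open. One is a direct comparison of the two simplified models. The other is the asymptotic behavior of the posterior in the conditional setting, where the parameter lives in a product space. Consistency in that space means that the conditional distribution is recovered at every fixed $x$, which is what prediction for an individual with given covariates requires.

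Most later theory averages the error over the predictor. This is the case for the consistency theorems of Pati et al. (2013) and Norets and Pelenis (2014), and for the rates of Shen and Ghosal (2016) and Norets and Pati (2017). Iturriaga et al. (2024) studied the support of the DDP in stronger topologies, but their consistency result concerns the joint law of response and predictor. Wade et al. (2023) compared dependent mixtures through their finite-sample predictions.

The closest result on uniform recovery is that of De Blasi and Walker (2016). They obtained convergence uniformly in $x$ for a prior that fits independent densities on the cells of a partition refined with the sample size. Supremum norm theory for other priors was developed by Giné and Nickl (2011) and Castillo (2014), and Vazquez and Bect (2010) showed that pointwise consistency is delicate even for kriging. We know of no theorem that decides pointwise consistency at a given truth for MacEachern's process with a continuous predictor.

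We answer both questions for the model of Section 2, which has a scalar predictor, a normal kernel of known variance, compactly supported atoms and rough Gaussian copulas.

* DDP and $\theta$DDP mixtures are consistent uniformly in $x$ at every Hölder continuous truth (Theorem 1).
* wDDP mixtures are consistent on average (Proposition 1), but they are not uniformly consistent at certain explicit finite mixtures with constant weights (Theorem 2).
* wDDP mixtures are inconsistent in the product topology for a dense set of Hölder continuous truths (Theorem 3).

The reason for the difference is as follows. When the weights vary, a local error can be corrected by inserting a few sticks that are negligible elsewhere. When the weights are constant, roughness of the truth in one region forces the posterior to use a heavy atom, and that atom is then present everywhere. If it must belong to different modes at different values of $x$, it has to cross the gap between them.

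Section 2 defines the model. Section 3 contains the results and their proofs, and Section 4 discusses their limits. Two technical lemmas are proved in Appendix A.

## 2 Dependent Dirichlet process mixtures

### 2.1 The copulas

Let $Z$ be a centered stationary Gaussian process on $\mathbb R$ with unit variance, continuous paths and correlation function $\rho$. Throughout, we assume that the following hold for some $\kappa\in(0,1]$, with $s=(1+\kappa)/2$.

(i) The spectral density of $\rho$ lies between two positive multiples of $(1+\omega^2)^{-s}$.

(ii) The derivative $\rho'$ is locally Lipschitz on $(0,\infty)$, $|\rho'(t)|+t|\rho''(t)|\le Ct^{\kappa-1}$ a.e. on $(0,1]$, and $\rho',\rho''\in L^2(1,\infty)$.

Each family of correlation functions proposed by Barrientos et al. (2012) has members of this kind: the powered exponential with power $\kappa\le1$, the Matérn with order $\kappa/2\le1/2$, and the spherical, for which $\kappa=1$.

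### 2.2 The model

Let $\mathscr X=[0,1]$ and $\Theta=[-2,2]$. Any compact interval reduces to this one by an affine change of the response. Fix $\alpha,\sigma>0$ and a distribution function $G^0$ on $\Theta$ whose density is bounded away from zero and infinity. Put
$$T=(G^0)^{-1}\circ\Phi,\qquad v=1-(1-\Phi)^{1/\alpha},$$
where $\Phi$ is the standard normal distribution function. Both maps are Lipschitz, and $T^{-1}$ is Lipschitz on $[-3/2,3/2]$.

**Definition 1.** *Let $Z_j^V,Z_j^\theta$, $j\ge1$, be independent copies of $Z$. Set $V_j=v(Z^V_j)$ and $\theta_j=T(Z^\theta_j)$. The DDP is*
$$G_x=\sum_{j\ge1}W_j(x)\delta_{\theta_j(x)},\qquad W_j=V_j\prod_{l<j}(1-V_l).\tag{1}$$
*In the wDDP, the $V_j$ are instead i.i.d. $\mathrm{Beta}(1,\alpha)$ variables. In the $\theta$DDP, the $\theta_j$ are instead i.i.d. variables with law $G^0$.*

For $P\in\mathscr P(\Theta)$ write $f_P(y)=\int\phi_\sigma(y-\theta)P(d\theta)$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. A *truth* is a measurable map $F:\mathscr X\to\mathscr P(\Theta)$. Under $P_F$, the pairs $(X_i,Y_i)$ are i.i.d., $X_i$ is uniform on $\mathscr X$, and $Y_i$ given $X_i=x$ has density $f_{F_x}$. The prior is denoted by $\Pi$, the likelihood by $L_n(G)=\prod_{i\le n}f_{G_{X_i}}(Y_i)$, and the posterior by $\Pi_n$.

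## 3 The main results

### 3.1 Preliminaries

The positive constants $c,C$ do not depend on $n$ and may change from line to line. Inequalities involving $n$ are asserted for large $n$.

**Distances.** Let $d_W(P,Q)$ be the Wasserstein distance, that is, the $L^1$ distance between distribution functions. Continuity, Hölder continuity and norms of differences of truths refer to $d_W$. Set
$$d_H(P,Q)=\|\sqrt{f_P}-\sqrt{f_Q}\|_2,\quad d_{KL}(P,Q)=\int f_P\log\frac{f_P}{f_Q},\quad \bar d(F,G)=\int_0^1d_{KL}(F_x,G_x)\,dx.$$
The function $\ell_P=\log(f_P/\phi_\sigma)$ satisfies
$$|\ell_P(0)|+|\ell_P'(y)|\le C,\qquad|\ell_P(y)-\ell_Q(y)|\le Ce^{C|y|}d_W(P,Q).\tag{2}$$
Hence $d_{KL}$ is bounded and $d_W$–Lipschitz in each argument. Moreover,
$$d_H^2\le d_{KL}\le Cd_W^2,\qquad\int f_P\log^2\frac{f_P}{f_Q}\le Cd_W^2,\qquad\Big|\int\theta^j\,d(P-Q)\Big|\le C_jd_H.\tag{3}$$
The last bound follows from $\int\theta^jdP=\sigma^j\int \mathrm{He}_j(y/\sigma)f_P(y)dy$, where $\mathrm{He}_j$ is the Hermite polynomial. Both $d_H$ and $d_W$ metrize weak convergence on the compact space $\mathscr P(\Theta)$. Thus consistency in the product topology means that $\Pi_n\{d_H(F_x,G_x)>e\}\to0$ in probability, for every $x$ and every $e>0$.

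**Gaussian estimates.** By (i), the reproducing kernel Hilbert space $(\mathbb H,\|\cdot\|)$ of $Z$ is the Sobolev space $H^s(\mathbb R)$ with an equivalent norm. Since $1/2<s\le1$, the interpolation and Sobolev inequalities give
$$\|h\|\le C\|h\|_2^{1-s}\|h\|_{H^1}^s,\tag{4}$$
$$\|h(\cdot+a)-h\|_2\le Ca^s\|h\|,\qquad\sum_q|I_q|^{-\kappa}\operatorname{osc}(h;I_q)^2\le C\|h\|^2,\tag{5}$$
where the $I_q$ are nonoverlapping intervals and $\operatorname{osc}$ denotes oscillation. We use the standard small ball bound (Li and Shao 2001; van der Vaart and van Zanten 2008)
$$\Pr\Big\{\sup_{\mathscr X}|Z-h|\le u\Big\}\ge\exp\{-\tfrac12\|h\|^2-Cu^{-2/\kappa}\},\qquad0<u\le1.\tag{6}$$
Let $p$ be a continuous seminorm on $C[0,1]$ with $p(h)\le L\|h\|$ on $\mathbb H$. Gaussian concentration gives $Ee^{u\{p(Z)-Ep(Z)\}}\le e^{u^2L^2/2}$. Therefore, for independent copies $Z_j$ and any probability vector $w$,
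$$\Pr\Big\{\sum_jw_jp(Z_j)>Ep(Z)+t\Big\}\le\exp\Big\{-\frac{t^2}{2L^2\max_jw_j}\Big\}.\tag{7}$$

**Stick–breaking estimates.** Couple two stick–breaking schemes through common uniform variables. With $R_j=\prod_{l\le j}(1-V_l)$, this gives
$$\sum_j|W_j-W_j'|\le2\sum_{j\le J}R_{j-1}|V_j-V_j'|+2R_J.\tag{8}$$
A *configuration* is a finite list $\zeta=(w_j,h_j)_{j\le k}$, where $w$ is a probability vector and $h_j\in\mathbb H$. It defines $G^\zeta_x=\sum_jw_j\delta_{T(h_j(x))}$. For the wDDP, if $k\le n$ and $1/n\le u\le1$, then
$$\Pi\Big\{\sup_xd_W(G_x,G_x^\zeta)\le Cu\Big\}\ge\exp\Big\{-\sum_{j\le k}\big(\tfrac12\|h_j\|^2+Cu^{-2/\kappa}+C\log n\big)\Big\}.\tag{9}$$
To see this, require the first $k$ sticks to lie within $n^{-2}$ of those of $w$, and use (6) and (8).

**The likelihood.** Divide $\mathscr X$ into $m=\lceil n^{1-\kappa/4}\rceil$ equal *bins*. Note that $\sqrt n\,m^{-s}\le n^{-\kappa/4}$. For a bin $B$, let $\omega_B(G)=\sup_{x,x'\in B}d_W(G_x,G_{x'})$.

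**Lemma 1.** *For every truth $F$ there is an event $\Omega_n$, with $P_F(\Omega_n)\ge1-Cn^{-2}$, on which the following hold.*

*(a) $\max_i|Y_i|\le C\sqrt{\log n}$, and each interval $I$ contains at most $C(n|I|+\log n)$ of the $X_i$.*

*(b) For all measurable $G,G'$ and every union $U$ of bins,*
$$\sum_{X_i\in U}\log\frac{f_{G'_{X_i}}(Y_i)}{f_{G_{X_i}}(Y_i)}=n\int_U\{d_{KL}(F_x,G_x)-d_{KL}(F_x,G_x')\}\,dx+\mathrm{Err},$$
*where $|\mathrm{Err}|\le n^{1+o(1)}m^{-1}\sum_{B\subset U}\{n^{-\kappa/8}+\omega_B(G)+\omega_B(G')\}$.*

*All bounds are uniform in $F$.*

The proof is in Appendix A. By (a) and (2), on $\Omega_n$ every event $A$ satisfies
$$\Pi_n(A)\le e^{Cn\sqrt{\log n}}\,\Pi(A).\tag{10}$$
Finally, set $r_n=n^{-1/(1+\kappa)}$, so that $r_n^{-\kappa}=nr_n$.

### 3.2 Uniform consistency when the weights vary

We first show that posterior draws vary little on scales below $r_n$, whatever the truth.

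**Lemma 2.** *For the DDP and the $\theta$DDP, on $\Omega_n$, the following holds with posterior probability at least $1-1/n$:*
$$d_W(G_x,G_{x'})\le C\sqrt n\,(|x-x'|\vee n^{-1})^s\log^3n\quad\text{for all }x,x'\in\mathscr X.\tag{11}$$

**Proof:** Let $Z$ be one of the latent processes. For $g\in\mathbb H$, let $\xi(g)\sim N(0,\|g\|^2)$ be the linear functional of $Z$ with $E\,\xi(g)Z(x)=g(x)$. Under the prior, $\xi(g)$ is independent of $Z-\xi(g)g/\|g\|^2$ and of all other components.

Suppose that on $\mathscr X$ the function $g$ vanishes outside an interval of length $L\ge1/n$. By Lemma 1(a), changing $\xi(g)$ alone changes the log–likelihood by at most $CnL\log^{3/2}n$. Conditioning on everything else, we get
$$\Pi_n\{|\xi(g)|>\|g\|\sqrt{nL}\log n\}\le e^{-(\log n)^2/4}.\tag{12}$$

Let $\chi$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Write $\rho=\sum_{k\ge-1}\rho_k$, where
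$$\rho_{-1}=\rho-(\rho-1)\chi,\qquad\rho_k(t)=\{\rho(t)-1\}\{\chi(2^kt)-\chi(2^{k+1}t)\},\quad k\ge0.$$
By (i) and (ii), $\rho_{-1}\in H^2$, and $\|\rho_k^{(i)}\|_\infty\le C2^{k(i-\kappa)}$ for $k\ge0$ and $i=0,1,2$.

Fix $x,x'$, and put $r=|x-x'|\vee n^{-1}$ and $g_k=\rho_k(\cdot-x)-\rho_k(\cdot-x')$. Then $Z(x)-Z(x')=\sum_k\xi(g_k)$. By (4),
$$\|g_k\|\le C2^{-k\kappa/2}\min(1,2^kr),$$
and (12) applies to $g_k$ with $L=3\max(2^{-k},r)$. Merge the terms with $2^{-k}<r$ into a single one, of norm at most $Cr^{\kappa/2}$. This leaves $O(\log n)$ terms. Since $\kappa\le1$, the threshold in (12) is at most $C\sqrt n\,r^s\log n$ for each of them. Thus, with posterior probability at least $1-e^{-c\log^2n}$,
$$|Z(x)-Z(x')|\le\Delta:=C\sqrt n\,r^s\log^2n.\tag{13}$$

Take a union bound over the latent processes with index $j\le n^2$ and over pairs of points in a grid of mesh $n^{-10/\kappa}$. By (7) and (10), we may also assume that these processes oscillate by at most $1/n$ on each grid cell. Then (13) holds for all pairs $x,x'$.

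Next, $E\sup_xR_J(x)\le q^J$, where $q=E\sup_x\{1-V_1(x)\}<1$. So by (10) we may assume that $\sup_xR_{n^2}(x)\le1/n$. Since $(\log v)'(z)\le C(1+|z|)$ and $v'$ is bounded,
$$|v(z)-v(z')|\le C|z-z'|\,v(z)\log n+n^{-4}\quad\text{whenever }|z-z'|\le1/\log n.\tag{14}$$
The term $n^{-4}$ covers the case $z<-\log n$. If $\Delta\log n\le1$, then (8), (13) and (14) give $d_W(G_x,G_{x'})\le C\Delta\log n$. Otherwise that bound is trivial. □

**Theorem 1.** *In the model of Section 2, let the prior be the DDP or the $\theta$DDP. For each $\beta\in(0,1]$ there is $\gamma=\gamma(\beta,\kappa)>0$ such that, for every $\beta$–Hölder truth $F$,*
$$\Pi_n\Big\{\sup_{x\in\mathscr X}d_{KL}(F_x,G_x)>2n^{-\gamma}\Big\}\to0\qquad P_F\text{–almost surely}.$$

**Proof:** We place a few new sticks in front of a badly fitting $G$, and show that the gain in likelihood exceeds their prior cost. Set
$$\epsilon=n^{-\gamma},\qquad r=r_n\epsilon^3,\qquad\delta=r_n\epsilon^{-5/\kappa},\qquad u=\epsilon^{6+5/\kappa}.$$
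Choose $\gamma$ so small that $\delta^\beta\le u$, $n^{-\kappa/8}\le u$ and $u^{-2/\kappa}\le\delta^{-\kappa}$. We work on $\Omega_n$.

Divide $\mathscr X$ into $\lceil1/r\rceil$ equal intervals and fix one of them, $I$. Let $\mathscr B_I$ be the set of $G$ that satisfy (11) and have $d_{KL}(F_x,G_x)>2\epsilon$ for some $x\in I$. As $\sqrt n\,r^s\le\epsilon^{3/2}$, every $G\in\mathscr B_I$ has $d_{KL}(F_x,G_x)\ge\epsilon$ throughout $I$.

*A local approximation.* Fix $x_0\in I$. As in Ghosal and van der Vaart (2001), choose $P=\sum_{k\le K}p_k\delta_{t_k}$, with $K\le\log n+2$, that matches the first $\lceil\log n\rceil$ moments of $F_{x_0}$. The Hermite expansion gives
$$\int\frac{(f_P-f_{F_{x_0}})^2}{\phi_\sigma}\le4\sum_{j>\log n}\frac{(4/\sigma^2)^j}{j!}\le n^{-2}.$$
By (2) and the Cauchy–Schwarz inequality, $d_{KL}(F_{x_0},P)\le C/n$. This remains true after mixing $P$, with weight $1/n$, with the uniform law on its atoms. So we may assume $p_k\ge n^{-2}$.

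Let $U$ be the union of the bins that meet the $\delta$–neighborhood of $I$. Then $|U|\le C\delta$, and $d_{KL}(F_x,P)\le Cu$ on $U$.

*The new sticks.* Define
$$a(x)=\tfrac12n^{-2\min\{1,\operatorname{dist}(x,I)/\delta\}},\qquad V_k^*(x)=\frac{a(x)p_k}{1-a(x)\sum_{l<k}p_l}.$$
These sticks produce the weights $a(x)p_k$, and $n^{-4}/2\le V_k^*\le a\le1/2$. The derivative of $\log v$ is bounded away from zero on $\{v\le1/2\}$. Hence $v^{-1}(V_k^*)$ is a constant of size $O(\log n)$ plus a function that is supported in an interval of length $3\delta$ and has Lipschitz constant $O(\delta^{-1}\log n)$. By (4), it agrees on $\mathscr X$ with some $h_k\in\mathbb H$ with $\|h_k\|^2\le C\delta^{-\kappa}\log^2n$.

Let $\mathscr A$ be the event that $|Z^V_k-h_k|\le u$ and $|\theta_k-t_k|\le Cu$ on $\mathscr X$ for all $k\le K$. Each $t_k$ is within $1/n$ of $T(z)$ for some $|z|\le\log n$. So (6) gives, for both priors,
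$$\Pi(\mathscr A)\ge\exp(-C\delta^{-\kappa}\log^3n)=\exp(-Cnr_n\epsilon^5\log^3n).\tag{15}$$

*The gain in likelihood.* Let $G'$ be a draw from the prior, and let $G$ be built from its components $K+1,K+2,\dots$. Then $G$ has law $\Pi$ and is independent of $\mathscr A$. Suppose that $\mathscr A$ occurs and $G\in\mathscr B_I$.

Outside $U$, (14) gives $V_k\le2n^{-2}$ for $k\le K$, so $G'_x\ge(1-1/n)G_x$. The observations there contribute at least $-2$ to $\log\{L_n(G')/L_n(G)\}$. For all $x$,
$$d_W\big(G_x',\,a(x)P+\{1-a(x)\}G_x\big)\le Cu\log n.$$
Together with (11) and $(m\delta)^{-1}\le n^{-\kappa/4}$, this gives $\omega_B(G)+\omega_B(G')\le Cu\log n$. By convexity of $d_{KL}$ in its second argument,
$$d_{KL}(F_x,G_x)-d_{KL}(F_x,G_x')\ge a(x)\,d_{KL}(F_x,G_x)-Cu\log n,\qquad x\in U.$$
Since $\delta u=r_n\epsilon^6$, Lemma 1 yields
$$\log\frac{L_n(G')}{L_n(G)}\ge cnr\epsilon-n^{1+o(1)}\delta u-2\ge c'nr_n\epsilon^4.$$
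Consequently,
$$\int L_n\,d\Pi\ge\Pi(\mathscr A)\,e^{c'nr_n\epsilon^4}\int_{\mathscr B_I}L_n\,d\Pi.$$
By (15), $\Pi_n(\mathscr B_I)\le\exp(-cnr_n\epsilon^4)$, and $nr_n\epsilon^4$ is a positive power of $n$. Summing over $I$ and applying Lemma 2 and the Borel–Cantelli lemma proves the theorem. □

### 3.3 Average and uniform behavior with single weights

From now on the prior is the wDDP, and we write $Z_j=Z_j^\theta$. Let $p(z)=m^{-1}\sum_B\operatorname{osc}(z;B)$. By (5) and Dudley's entropy bound,
$$p(h)\le Cn^{-1/2-\kappa/4}\|h\|,\qquad Ep(Z)\le Cm^{-\kappa/2}\le Cn^{-3\kappa/8}.\tag{16}$$
Let $\mathscr R_n=\{\sum_jW_jp(Z_j)\le n^{-\kappa/8}\}$. By (7), $\Pi(\mathscr R_n^c)\le\exp(-cn^{1+\kappa/4})$. Thus (10) gives $\Pi_n(\mathscr R_n^c)\le e^{-n}$ on $\Omega_n$. On $\mathscr R_n$ we have
$$m^{-1}\sum_B\omega_B(G)\le Cn^{-\kappa/8}.\tag{17}$$

The next statement is of a familiar type (see Pati et al. 2013). We include it to show that averaged losses do not detect the failures proved below.

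**Proposition 1.** *For the wDDP of Section 2, every continuous truth $F$ and every $e>0$, we have $\Pi_n\{\bar d(F,G)>e\}\to0$ almost surely.*

**Proof:** Cut $F_x$ into $k$ quantile slices of equal mass and replace each slice by its mean. The means are continuous in $x$, so they can be uniformly approximated by functions $T(h)$ with $h\in\mathbb H$. By (9), every uniform neighborhood of $F$ has positive prior probability. Hence the prior probability of $\mathscr R_n\cap\{\bar d(F,G)<e/2\}$ stays bounded away from zero. By Lemma 1 and (17), the likelihood on this set exceeds that on $\mathscr R_n\cap\{\bar d(F,G)>e\}$ by a factor of at least $\exp\{ne/2-o(n)\}$. □

Write $U_N(t,u)=N^{-1}\sum_{i=1}^N\delta_{t+ui/N}$, so that $U_N(t,0)=\delta_t$. For $\beta\in(0,\kappa/2)$ let
$$g(x)=c_\beta\sum_{k\ge3}2^{-k\beta}\sin(2^k\pi x)\,1_{[0,1/4]}(x),$$
with $c_\beta>0$ chosen so that $|g|\le1/4$. Define
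$$F_x=\tfrac12U_N\big(-1+g(x),(x-\tfrac12)_+\big)+\tfrac12U_N\big(1,(\tfrac12-x)_+\big).\tag{18}$$
This truth has $2N$ constant weights and $\beta$–Hölder atoms. For comparison, the atoms drawn from the prior have critical Hölder exponent $\kappa/2$.

**Theorem 2.** *Consider the wDDP of Section 2 and let $\beta\in(0,\kappa/2)$. For every sufficiently large $N$ there is $e_0>0$ such that, under the truth (18),*
$$\Pi_n\Big\{\sup_{x\in\mathscr X}d_H(F_x,G_x)\ge e_0\Big\}\to1\qquad\text{in }P_F\text{–probability}.$$

**Proof:** We show that the posterior has a heavy atom, and then that a heavy atom is incompatible with a uniformly good fit. The first part compares prior masses in the manner of Castillo (2008). Its constants do not depend on $N$, although the threshold on $n$ may. Put $\epsilon_n=r_n^\beta$, so that $n\epsilon_n^2\gg r_n^{-1}\ge\sqrt n$.

*The marginal likelihood.* Let $g_n$ be the part of the series for $g$ with $2^k\le1/r_n$. Then $\|g-g_n\|_\infty\le C\epsilon_n$, and $\|g_n\|^2\le Cn\epsilon_n^2$ by (4). Consider the following curves.

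* One curve of weight $1/2$ equals $-1+g_n(x)$ for $x<1/2$ and $1$ for $x>1/2$.
* For each $i\le N$, one curve of weight $1/(2N)$ equals $1+(\frac12-x)i/N$ for $x<1/2$ and $-1+(x-\frac12)i/N$ for $x>1/2$.

Make them continuous by linear interpolation over $|x-1/2|\le r_n$, and apply $T^{-1}$. Composition with a Lipschitz map fixing zero is bounded on $H^s$. Together with (4), this shows that the resulting functions have extensions to $\mathbb H$ with squared norm at most $Cn\epsilon_n^2$ for the first curve and $C\sqrt n$ for each of the others.

By (9), with prior probability at least $e^{-Cn\epsilon_n^2}$ we have $d_W(F_x,G_x)\le C\epsilon_n$ whenever $|x-1/2|>r_n$. On this set, (3) and $r_n\le\epsilon_n^2$ bound the first two moments of the log–likelihood ratio of one observation by $C\epsilon_n^2$. Jensen's and Chebyshev's inequalities (Ghosal et al. 2000, Lemma 8.1) then give, with probability tending to one,
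$$\int L_n(G)/L_n(F)\,d\Pi\ge e^{-C_1n\epsilon_n^2}.\tag{19}$$

*A heavy atom.* Let $a=2^{-l}$ satisfy $L\epsilon_n\le a^\beta\le2L\epsilon_n$, for a constant $L$. With $\mu_G(x)=\int\theta\,G_x(d\theta)$, put
$$\Gamma(G)=\int_0^{1/4}\mu_G(x)\sin(\pi x/a)\,dx.$$
By orthogonality, $\Gamma(F)=c_\beta a^\beta/16+O(a)$.

Under $P_G$, the variables $Y_i\sin(\pi X_i/a)1_{[0,1/4]}(X_i)$ are uniformly sub–Gaussian with mean $\Gamma(G)$. Their average gives a test of $F$ against $\{\Gamma(G)\le\Gamma(F)/2\}$ with both error probabilities at most $e^{-cL^2n\epsilon_n^2}$. Fix $L$ with $cL^2>C_1$. By (19), the posterior probability of that set tends to zero.

Pairing $x$ with $x+a$ in the integral gives
$$|\Gamma(G)|\le C\sum_jW_jp_a(Z_j),\qquad p_a(z)=\|z(\cdot+a)-z\|_{L^2[0,1/4]}.$$
Here $Ep_a(Z)\le Ca^{\kappa/2}=o(a^\beta)$, and $p_a(h)\le Ca^s\|h\|$. By (7),
$$\Pi\Big\{\Gamma(G)>\tfrac12\Gamma(F),\ \max_jW_j\le w_0\Big\}\le\exp(-ca^{2\beta-2s}/w_0)\le\exp(-c_Ln\epsilon_n^2/w_0).$$
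Fix $w_0\in(0,1)$ with $c_L/w_0>C_1$. By (19), $\Pi_n\{\max_jW_j>w_0\}\to1$ in probability.

*The crossing.* Let $N>1/w_0$. The graph of every continuous curve in $\Theta$ meets the compact set
$$\mathscr K=\big(\{\tfrac14\}\times[0,2]\big)\cup\big([\tfrac14,\tfrac34]\times\{0\}\big)\cup\big(\{\tfrac34\}\times[-2,0]\big).$$
For $(x,t)\in\mathscr K$ we have $F_x(\{t\})\le1/(2N)<w_0$. So the continuous function
$$(x,t,Q)\mapsto d_H\big(F_x,\,w_0\delta_t+(1-w_0)Q\big)$$
has a positive minimum $e_0$ on $\mathscr K\times\mathscr P(\Theta)$. Hence $\max_jW_j>w_0$ implies $\sup_xd_H(F_x,G_x)\ge e_0$. □

### 3.4 Inconsistency in the product topology

Theorem 2 does not exclude pointwise consistency, because the location of the crossing may depend on $n$, on the data and on the posterior draw. The next lemma lets us fix that location. Define the penalized criterion
$$\mathcal J(\zeta)=\sum_{j\le k}\big(\tfrac12\|h_j\|^2+m\big)+(1-\tau)\,n\,\bar d(F,G^\zeta).\tag{20}$$
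Moving the truth slightly toward a minimizer of $\mathcal J$ makes the posterior select that minimizer.

**Lemma 3.** *Let $F$ be a truth, let $\tau\in(0,1/2]$, and let $\zeta$ satisfy $\mathcal J(\zeta)\le\inf\mathcal J+1$. Put $\bar F=(1-\tau)F+\tau G^\zeta$. Then, uniformly in $F$, $\tau$ and $\zeta$,*
$$E_{\bar F}\,\Pi_n\{\tau\,\bar d(G^\zeta,G)>n^{-\kappa/20}\}\to0.$$

**Proof:** Comparison with a constant configuration gives $\mathcal J(\zeta)\le C_2n$. Thus $\zeta$ has at most $n$ components, and $G^\zeta$ satisfies (17) by (16). We work on the event $\Omega_n$ for $\bar F$.

The quantity $\bar d(\bar F,G)-(1-\tau)\bar d(F,G)-\tau\bar d(G^\zeta,G)$ does not depend on $G$. So, for every $G$ satisfying (17), Lemma 1 gives
$$\log L_n(G)=A_n-(1-\tau)n\bar d(F,G)-\tau n\bar d(G^\zeta,G)+O(n^{1-\kappa/10}),\tag{21}$$
where $A_n$ does not depend on $G$. Apply (9) with $u=n^{-\kappa/8}$. Since $Cu^{-2/\kappa}+C\log n\le m$, we obtain
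$$\int L_n\,d\Pi\ge\exp\{A_n-\mathcal J(\zeta)-Cn^{1-\kappa/10}\}.\tag{22}$$

For the upper bound, let $z_j\in\mathbb H$ be the function of least norm that agrees with $Z_j$ at the endpoints of the bins. The variables $\|z_j\|^2$ are independent $\chi^2_{m+1}$. Set
$$q_j=\min(1,n^{\kappa/8}W_j),\qquad\mathcal I=\tfrac12\sum_jq_j\|z_j\|^2.$$
We claim that on $\mathscr R_n$,
$$(1-\tau)n\bar d(F,G)\ge\mathcal J(\zeta)-\min(\mathcal I,C_2n)-Cn^{1-\kappa/16}.\tag{23}$$
This is trivial if $\mathcal I\ge C_2n$. Otherwise $\sum_jW_j\|z_j\|\le\sqrt{2\mathcal I}\le C\sqrt n$. Replacing every $Z_j$ by $z_j$ then changes $G$, in integrated $d_W$, by at most
$$C\sum_jW_j\{p(Z_j)+p(z_j)\}\le Cn^{-\kappa/8}.$$

We now thin the mixture, using a variant of Maurey's empirical method (Pisier 1981). Keep component $j$ independently with probability $q_j$, and give it mass $W_j/q_j$. Since $\sum_jq_j\le n^{\kappa/8}$, finitely many components survive. The total mass, and each value of the distribution function at each $x$, are unbiased with variance at most $n^{-\kappa/8}$.

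Normalize to obtain a configuration $\zeta'$, using a single atom with $h=0$ if nothing survives. Taking expectations over the thinning,
$$E\int d_W(G_x,G^{\zeta'}_x)\,dx\le Cn^{-\kappa/16},$$
and therefore
$$\mathcal J(\zeta)-1\le E\mathcal J(\zeta')\le\mathcal I+m(n^{\kappa/8}+1)+(1-\tau)n\bar d(F,G)+Cn^{1-\kappa/16}.$$
This proves (23).

Conditionally on the weights, the inequality $1-q+q/n\ge n^{-q}$ for $q\in[0,1]$ gives
$$Ee^{(1-1/n)\mathcal I}=\prod_j(1-q_j+q_j/n)^{-(m+1)/2}\le n^{(m+1)n^{\kappa/8}/2}.$$
As $\min(\mathcal I,C_2n)\le(1-1/n)\mathcal I+C_2$, the prior mean of $\exp\{\min(\mathcal I,C_2n)\}$ is at most $\exp(n^{1-\kappa/10})$. Combining this with (21)–(23), we get
$$\Pi_n\big(\mathscr R_n\cap\{\tau\bar d(G^\zeta,G)>n^{-\kappa/20}\}\big)\le\exp(-n^{1-\kappa/20}+Cn^{1-\kappa/16}).$$
The lemma follows because $\Pi_n(\mathscr R_n^c)\le e^{-n}$. □

**Theorem 3.** *Consider the wDDP of Section 2. Let $F^\circ$ be a continuous truth, $O\subset\mathscr X$ a nonempty open interval, and $\delta>0$. There are a truth $F^\infty$ that is Hölder continuous with some positive exponent, a point $x_0\in O$ and a number $e_0>0$, such that $\sup_xd_W(F^\infty_x,F^\circ_x)<\delta$ and*
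$$\limsup_{n\to\infty}E_{F^\infty}\,\Pi_n\{d_H(F^\infty_{x_0},G_{x_0})>e_0\}=1.$$
*In particular, the posterior is inconsistent at $F^\infty$ in the product topology.*

**Proof:** We construct a small perturbation that causes failure at one sample size, and then iterate by the classical gliding hump method.

Fix $\lambda\in(0,1/4)$ and put $w_0=c_0\lambda^2$, where $c_0\in(0,1)$ depends only on the prior and is determined in Step 3. Fix $N\ge2/w_0$ and a uniform distribution $Q$ on $N$ points of $\Theta\setminus\{\pm1\}$. Let
$$P^*=2\lambda\delta_{-1}+2\lambda\delta_1+(1-4\lambda)Q.$$
Since $P^*(\{t\})<w_0$ for $|t|\le1/2$, compactness gives
$$3e_0:=\min\big\{d_H(P^*,w_0\delta_t+(1-w_0)Q'):|t|\le\tfrac12,\ Q'\in\mathscr P(\Theta)\big\}>0.\tag{24}$$
Call a pair $(F,I)$ *admissible* if:

* $F$ is $\kappa/2$–Hölder;
* $I$ is a nondegenerate closed interval on which $F_x=P^*$;
* $\inf_x\max_tF_x(\{t\})>\lambda$.

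*Claim.* There is $\beta\in(0,\kappa/2)$, depending only on $\kappa$ and $N$, with the following property. Given an admissible $(F,I)$ and $u>0$, for all large $n$ there is an admissible $(F',I')$ such that $I'\subset I$, the $\beta$–Hölder norm of $F'-F$ is at most $u$, and
$$E_{F'}\Pi_n\{d_H(P^*,G_x)>e_0\}>1-u\qquad\text{for all }x\in I'.\tag{25}$$

*Step 1: the perturbation.* Put $D=24N+1$, $\eta=n^{-\gamma}$ and $\epsilon=\eta^{D+2}$, where $\gamma>0$ is defined by
$$\eta\,\epsilon^{8/\kappa}=n^{-\kappa/40}.\tag{26}$$
Set
$$a=(n\eta^{D-1})^{-1/(2s)},\qquad M=\lceil(n\epsilon^6)^{1/(2s)}\rceil,\qquad b=(M\epsilon)^{-1}.$$
Then $a,b\to0$, $a,b\ge1/n$, $M^{-\kappa/2}\le\epsilon$ and $m/\epsilon\le n\epsilon$.

Let $J_1$ be the largest interval in the second fifth of $I$ with endpoints in $a\mathbb Z$. Let $J_2$ be the largest interval in the fourth fifth with endpoints in $b\mathbb Z$. Define $\tilde F=F$ outside $J_1\cup J_2$, and
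$$\tilde F_x=P^*-\lambda\delta_{-1}+\lambda\delta_{-1+\eta\sin(\pi x/a)},\qquad x\in J_1,$$
$$\tilde F_x=2\lambda U_N\big(-1,\eta\{\sin(\pi x/b)\}_+\big)+2\lambda U_N\big(1,\eta\{\sin(\pi x/b)\}_-\big)+(1-4\lambda)Q,\qquad x\in J_2.$$
On $J_1$ one atom oscillates. On $J_2$ the two large atoms take turns splitting into $N$ pieces. Let $\zeta=(w_j,h_j)$ minimize (20) to within 1, with truth $\tilde F$ and $\tau=\eta$.

*Step 2: an upper bound on the criterion.* We show that, for large $n$,
$$\mathcal J(\zeta)\le C_0\,n\eta^{D+1}|I|,\tag{27}$$
where $C_0$ depends only on the prior.

First ignore the oscillation on $J_1$, and divide $\mathscr X$ into $M$ equal cells. The truth varies by $O(\epsilon)$ on each cell. Write its value at the midpoint as $\lambda\delta_t+(1-\lambda)R$, choosing $t=-1$ on the cells that meet $J_1$. Approximate $R$ to within $O(\epsilon)$ by $\lceil1/\epsilon\rceil$ atoms of equal mass. Move all atoms by $O(\epsilon)$, if necessary, into $T([-1/\epsilon,1/\epsilon])$.

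The weights are now the same in all cells, and the latent functions are step functions. Interpolate them linearly over intervals of length $\epsilon/M$ at the cell boundaries, and extend them linearly so that they vanish outside $[-1,2]$. By (4), each has squared norm at most
$$C\epsilon^{-2}(M/\epsilon)^{2s}\le Cn\epsilon^2.$$
There are $O(1/\epsilon)$ of them, so their total penalty in (20) is $O(n\epsilon)$.

To restore the oscillation, add
$$\big[T^{-1}\{-1+\eta\sin(\pi x/a)\}-T^{-1}(-1)\big]1_{J_1}(x)$$
to the latent function of weight $\lambda$. By (4), this term has squared norm at most $C\eta^2a^{-2s}|I|=Cn\eta^{D+1}|I|$, where $C$ depends only on the prior. The resulting configuration is within $O(\epsilon)$ of $\tilde F$ in integrated $d_W$, and hence in $\bar d$. Since $\epsilon=o(\eta^{D+1})$, (27) follows. In particular,
$$\bar d(\tilde F,G^\zeta)=O(\eta^{D+1}).\tag{28}$$

*Step 3: a heavy atom.* Write $\Delta\mu=\mu(\cdot+a)-\mu$, and take $L^2$ norms over $J_1\cap(J_1-a)$. We have $\|\Delta\mu_{\tilde F}\|_2^2\ge\lambda^2\eta^2|I|/3$. By (3) and (28),
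$$\|\Delta\mu_{G^\zeta}\|_2^2\ge\lambda^2\eta^2|I|/4.$$
On the other hand, the Cauchy–Schwarz inequality, (5) and (27) give
$$\|\Delta\mu_{G^\zeta}\|_2^2\le C\Big(\sum_jw_j^2\Big)a^{2s}\sum_j\|h_j\|^2\le C'\,(\max_jw_j)\,\eta^2|I|,$$
with $C'$ depending only on the prior. Thus $\max_jw_j\ge c_0\lambda^2=w_0$ for a suitable $c_0$. Let $h$ be the latent function of a heaviest atom.

*Step 4: many crossings.* The interval $J_2$ consists of at least $c/b$ half–periods of length $b$. On the middle third of each, $\tilde F_x$ has at most $3N$ atoms, separated by at least $\eta/(2N)$. Only one of them can have mass above $w_0/2$. That atom is at $1$ and at $-1$ in alternate half–periods.

By (28), $d_{KL}(\tilde F_x,G_x^\zeta)\le\eta^D$ outside a set of measure $O(\eta)$. By Lemma 4 in Appendix A, all but a fraction $o(1)$ of the half–periods therefore contain a point where $T(h(x))$ is within $\eta^2$ of the unsplit atom. It follows that there are $k\ge c/b$ disjoint intervals $I_q\subset J_2$ on which $T\circ h$ runs from one end of $[-1/2,1/2]$ to the other without leaving it.

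Let $S=\bigcup_qI_q$. By Jensen's inequality and (5),
$$k^{1+\kappa}|S|^{-\kappa}\le\sum_q|I_q|^{-\kappa}\le C\|h\|^2\le Cn.$$
Since $k^{1+\kappa}\ge c(M\epsilon)^{2s}\ge cn\epsilon^8$, we get $|S|\ge c\epsilon^{8/\kappa}$. By (24), $d_H(P^*,G^\zeta_x)\ge3e_0$ on $S$.

*Step 5: fixing a point.* Let $\bar F=(1-\eta)\tilde F+\eta G^\zeta$. Lemma 3, Markov's inequality and (26) give
$$\frac1{|S|}\int_SE_{\bar F}\Pi_n\{d_H(G_x^\zeta,G_x)>e_0\}\,dx\le o(1)+\frac{n^{-\kappa/20}}{\eta\,e_0^2\,|S|}\to0.$$
So there are nonrandom points $x_n\in S$ with $E_{\bar F}\Pi_n\{d_H(P^*,G_{x_n})>e_0\}\to1$.

Let $\chi_n$ be the piecewise linear function equal to one within $n^{-2}$ of $x_n$ and to zero beyond $2n^{-2}$. Put
$$F'=(1-\chi_n)\bar F+\chi_nP^*.$$
This changes the law of $n$ observations by at most $4/n$ in total variation, so the inequality in (25) holds at $x_n$. Its left side is lower semicontinuous in $x$, by continuity of the paths and Fatou's lemma. Hence (25) holds on a closed interval $I'$ around $x_n$ on which $\chi_n=1$.

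Outside the support of $\chi_n$ we have $F'\ge(1-\eta)\tilde F$, and the largest atom of $\tilde F_x$ has mass bounded away from $\lambda$ from above. On that support, $\tilde F_x$ and $P^*$ have a common atom of mass $2\lambda$. So the third admissibility condition holds for large $n$.

Finally, $F'-F=(1-\chi_n)(\bar F-F)$ has supremum norm $O(\eta)$. By (5) and $a,b\ge1/n$, its $\kappa/2$–Hölder constant is $O(n^2)$. For $\beta=\gamma\kappa/10$, interpolation bounds its $\beta$–Hölder norm by $C\eta^{1-2\beta/\kappa}n^{4\beta/\kappa}$, which tends to zero. This proves the claim.

*Step 6: iteration.* Choose $\lambda$ small. Approximate $F^\circ$ by a piecewise linear truth $\hat F$ that equals $Q$ on a small closed interval $I_0\subset O$. This is possible because $N$ may be taken arbitrarily large. Then
$$F^0=(1-4\lambda)\hat F+2\lambda(\delta_{-1}+\delta_1)$$
can be made to lie within $\delta/3$ of $F^\circ$, and $(F^0,I_0)$ is admissible.

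Set $n_0=1$. Apply the claim repeatedly, with $u_k=2^{-k}\delta/(3n_{k-1})$, to obtain admissible pairs $(F^k,I_k)$ and sample sizes $n_k>n_{k-1}$. The $F^k$ converge in $\beta$–Hölder norm to a truth $F^\infty$ within $2\delta/3$ of $F^\circ$.

Take $x_0\in\bigcap_kI_k$, so that $F^\infty_{x_0}=P^*$. We have $\sup_xd_W(F_x^\infty,F_x^k)\le2^{-k}\delta/n_k$. Hence the laws of $n_k$ observations under $F^\infty$ and $F^k$ differ by $O(2^{-k})$ in total variation. By (25),
$$E_{F^\infty}\Pi_{n_k}\{d_H(F^\infty_{x_0},G_{x_0})>e_0\}\to1.\qquad\square$$

## 4 Concluding remarks and future research

It has long been known that full weak support does not imply consistency (Freedman 1965; Diaconis and Freedman 1986). The failure found here occurs for a standard prior, at truths in its uniform Kullback–Leibler support, while the posterior is consistent on average. In the model of Section 2, a version of the DDP is pointwise consistent at all Hölder truths if and only if its weights depend on the predictor. This gives a reason to prefer the single–atoms simplification when inference at particular predictor values matters.

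Several questions remain. We have not optimized the exponent in Theorem 1. The Hölder exponent in Theorem 3 is small and depends on the construction, and we do not know whether the wDDP is pointwise consistent at every Lipschitz truth. Our proofs also use a scalar predictor, $\kappa\le1$, a compact atom space and a known kernel variance. Smoother copulas, several predictors and location–scale kernels are not covered.

## Appendix A

**Proof of Lemma 1:** Part (a) follows from Gaussian tail bounds and from Bernstein's inequality for the intervals with endpoints in $n^{-1}\mathbb Z$.

For (b), apply Bernstein's inequality to the sets $B\times\mathbb R$ and $B\times(y,\infty)$, where $B$ is a bin and $y$ lies in a grid of mesh $1/n$ covering $[-\log n,\log n]$. With probability at least $1-n^{-2}$, all these counts are within $C\sqrt{(n/m)\log n}$ of their means. By monotonicity and boundedness of the densities, the same holds for every $|y|\le\log n$. Now write
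$$\ell_P(Y)=\ell_P(0)+\int_0^\infty\ell_P'(y)1\{Y>y\}\,dy-\int_{-\infty}^0\ell_P'(y)1\{Y\le y\}\,dy.$$
No observation has $|Y_i|>\log n$, and the expected contribution of that range is $o(1)$. So (2) gives
$$\sup_P\Big|\sum_{X_i\in B}\ell_P(Y_i)-n\int_B\!\int\ell_P\,f_{F_x}\,dy\,dx\Big|\le C\sqrt{n/m}\,\log^{3/2}n\le\frac nm\,n^{-\kappa/8+o(1)}.$$
On each bin, replace $G_x$ by its value at one point of the bin. By (2) and (a), this changes both the sum and the integral by at most $C(n/m)e^{C\sqrt{\log n}}\omega_B(G)$. Do the same for $G'$, subtract, and sum over $B\subset U$. □

**Lemma 4.** *Fix $N\ge1$ and $w_0>0$, and let $\eta>0$ be sufficiently small. Suppose that $P\in\mathscr P(\Theta)$ is supported on at most $3N$ points, separated by at least $\eta/(2N)$. If $Q\in\mathscr P(\Theta)$ satisfies $Q(\{t\})\ge w_0$ and $d_{KL}(P,Q)\le\eta^{24N+1}$, then $t$ is within $\eta^2$ of an atom of $P$ of mass greater than $w_0/2$.*

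**Proof:** Define
$$q(\theta)=\prod_z\Big(\frac{\theta-z}{t-z}\Big)^2,$$
where the product runs over the atoms $z$ of $P$ with $|t-z|>\eta^2$. This polynomial is nonnegative and satisfies $q(t)=1$. Its degree is at most $6N$, and its coefficients are $O(\eta^{-12N})$.

At most one atom $z_0$ is omitted from the product, and the separation assumption gives $q(z_0)=1+O(\eta)$. If the conclusion fails, then
$$\int q\,d(Q-P)\ge w_0-\tfrac12w_0\{1+O(\eta)\}\ge w_0/3.$$
By (3), $d_H(P,Q)\ge c\eta^{12N}$, and hence $d_{KL}(P,Q)\ge c^2\eta^{24N}$. This is a contradiction for small $\eta$. □
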